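\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\relu}{ReLU}

\title{Symmetry Breaking with Relaxed Equivariant Layers\\ Can Require Exponential Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaba and Ravanbakhsh proposed to break the symmetry of an input without noise, by stacking linear layers that satisfy relaxed equivariance. We determine how wide such layers must be. Suppose that the stabilizer of an input in $S_n$ has prime order $p\ge5$ and fixes $r$ points. We show that the least width at which its symmetry can be broken is $\binom{n}{\min(p,r+1)}$, up to a factor $n^2$ in either direction. The worst case over directed graphs on $n$ nodes is $2^{n-o(n)}$. The lower bound holds at every depth for the task of deleting one arc of a cycle, which noise injection solves with width $O(n^2)$. If a layer may violate the constraint by a constant error, the least width for $n=2p-1$ and a $p$-cycle is $n^{\Theta(\sqrt n)}$. The obstruction is arithmetic. For any finite group, a layer that chooses among $p$ equivalent outputs must involve a non-trivial representation in the principal $p$-block.
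\end{abstract}

\section{Introduction}

The output of an equivariant function has every symmetry of its input. This fact, known as Curie's principle, prevents equivariant networks from choosing among equivalent answers \citep{smidt}. \citet{kr} proposed to replace equivariance by \emph{relaxed equivariance}, a condition that first appeared in canonicalization \citep{canon} and generalizes multiset-equivariance \citep{zhang}. They gave linear constraints that enforce it on a weight matrix, and suggested using the resulting layers in equivariant multilayer perceptrons (E-MLPs) in place of noise injection. They left open how to make the method scale to large groups.

Later work has mostly broken symmetry through an extra input. \citet{xie} minimize the number of values that this input takes, and \citet{lawrence} minimize its entropy. The known obstructions concern other matters: continuity of canonicalization \citep{dym}, universality of invariant networks \citep{maron}, and feature spaces that lack the required stabilizer \citep{lin}. We know of no earlier lower bound on the size of a relaxed equivariant layer, beyond the need for its input and output stabilizers to occur. For the graphs considered below, $n^2$ dimensions are enough for that.

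In this paper, we show that the method has a cost that no better constraint solver can remove. Below a certain width, every solution of the constraints still obeys Curie's principle. We locate this width for all permutation symmetries of prime order at least five, and find that it can be exponential. For a directed cycle on $31$ nodes next to a directed path on $30$ nodes, it exceeds $7\cdot10^{15}$. We then show that the width remains superpolynomial for a layer that satisfies the constraints only approximately, and that depth does not help. The same graphs are easy for networks that receive noise.

Notation and the standard results that we use are collected in Appendix~\ref{app:background}.

\section{Narrow Layers Preserve Symmetry}

Throughout, $G$ is a finite group and $\X,\Y$ are finite-dimensional real orthogonal representations of $G$. To make the lower bounds as strong as possible, we impose relaxed equivariance on a single orbit.

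\begin{definition}\label{def:relaxed}
Let $W:\X\to\Y$ be linear, let $x\in\X$ have stabilizer $G_x$, and put $y=Wx$. The layer $W$ is \emph{relaxed equivariant at $x$} if
\begin{equation}\label{eq:relaxed}
Wgx\in gG_x\,y\qquad\text{for all }g\in G.
\end{equation}
The elements of $G_x\,y$ are its \emph{equivalent outputs}. Such a layer \emph{breaks the symmetry of $x$} if there is more than one of them.
\end{definition}

The coset constraints of \citet{kr} for a subgroup $K$ ask that $Wgx=gWx$ for one representative $g$ of each left coset of $K$ and for all $K$-fixed vectors $x$. They imply \eqref{eq:relaxed} at each such $x$. Our lower bounds therefore apply to their layers, for every choice of representatives.

For a prime $p$, the complex irreducible representations of $G$ are divided into $p$-blocks. The block of the trivial representation is called principal. Our first result says that symmetry breaking needs a second member of this block.

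\begin{theorem}\label{th:block}
Let $W:\X\to\Y$ be relaxed equivariant at $x$, with $m>1$ equivalent outputs, where $m$ is a power of a prime $p$. Then the complexification of $\Hom(\X,\Y)$ contains a non-trivial irreducible representation $V$ in the principal $p$-block of $G$ such that
\[
\dim V\le(m-1)\dim\X .
\]
\end{theorem}

The proof is in Appendix~\ref{pf:block}. The idea is simplest when $G_x$ has order $p$. The elements $g$ for which $Wgx=gWx$ then make up exactly a fraction $1/p$ of the group. However, an integer-valued function on $G$ can have $p$ in the denominator of its mean only if it has a non-trivial component in the principal block. This integrality property of blocks is classical. Our contribution is to turn it into a bound on the layer.

For the symmetric group the bound becomes explicit. We write $[n]=\{1,\dots,n\}$.

\begin{theorem}\label{th:sn}
In the setting of Theorem~\ref{th:block}, let $G=S_n$ and $p\ge5$. Let $P$ be a $p$-subgroup of $G_x$ that is transitive on the equivalent outputs, for example a Sylow $p$-subgroup. Suppose that $P$ fixes $r$ points of $[n]$, and put $d=\min(p,r+1)$. Then
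\[
\dim\X\ \ge\ \frac{1}{(d+1)(m-1)}\binom nd .
\]
If $\X$ and $\Y$ consist of tensors of orders at most $k_\X$ and $k_\Y$, with any number of channels, then also $k_\X+k_\Y\ge d$.
\end{theorem}

The proof is in Appendix~\ref{pf:sn}. Nothing is assumed about the way in which the features $x$ were computed.

\section{Symmetry-Breaking Width}

We next ask how close these bounds are to the truth.

\begin{definition}
For a non-trivial subgroup $K\le G$, the \emph{symmetry-breaking width} $w(G,K)$ is the least value of $\dim\X$ over all $\X$, $\Y$, $x$ and $W$ such that $G_x=K$ and $W$ is a relaxed equivariant layer that breaks the symmetry of $x$.
\end{definition}

A lookup table shows that $w(G,K)\le|G|/|K|$: take $\X=\R^{G/K}$ and $\Y=\R^G$, and send each coset to one of its elements. For general groups this cannot be improved at all.

\begin{proposition}\label{th:cyclic}
If $G$ is cyclic of order $2^k\ge4$ and $|K|=2$, then $w(G,K)=|G|/2$.
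\end{proposition}

The proof is in Appendix~\ref{pf:cyclic}. For $S_n$ one can do much better than the lookup table, and Theorem~\ref{th:sn} is nearly attained.

\begin{theorem}\label{th:width}
Let $K\le S_n$ have prime order $p\ge5$ and fix $r$ points. Put $d=\min(p,r+1)$. Then
\[
\frac1{p^2}\binom nd\ \le\ w(S_n,K)\ \le\ n^2\binom nd .
\]
If $K$ is generated by a $p$-cycle, and $n=2p-1$ or $n\ge2p^3$, then
\[
\frac{n-2p+2}{n-p+2}\binom np\ \le\ w(S_n,K)\ \le\ \binom np+n^2 .
\]
In particular, the width for a $p$-cycle is $(1+o(1))\binom np$ when $p$ is fixed and $n\to\infty$.
\end{theorem}

\begin{corollary}\label{th:worst}
The maximum of $w(S_n,K)$, over non-trivial automorphism groups $K$ of directed graphs on $n$ nodes, is $2^{n-o(n)}$.
\end{corollary}

The proofs are in Appendix~\ref{pf:width}. A larger symmetry can be much cheaper to break. If $v$ is the indicator vector of a set of $p$ nodes, the ranks $v_i\sum_{j\le i}v_j$ are linear in $vv^\top$, so $w(S_n,S_p\times S_{n-p})\le n^2$. This ranking is no longer relaxed equivariant once the $p$ nodes carry a cyclic order, because it does not respect that order.

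Since the obstruction is a divisibility condition, one might expect it to disappear when \eqref{eq:relaxed} holds only approximately. Fix $\gamma\in(0,1]$. We say that $W$ \emph{approximately breaks the symmetry of $x$ with margin $\gamma$} if there is a unit vector $y\in\Y$ such that
\begin{equation}\label{eq:approx}
\langle y,ky\rangle\le1-\gamma\quad(k\in G_x\setminus\{e\}),
\qquad
\operatorname{dist}(Wgx,\ gG_x\,y)\le\gamma/3\quad(g\in G).
\end{equation}
A one-hot output computed with error at most $1/3$ is the case $\gamma=1$.

\begin{theorem}\label{th:approx}
Let $p\ge5$ be prime, let $n=2p-1$, and let $K\le S_n$ be generated by a $p$-cycle. Over all layers that approximately break the symmetry of a vector with stabilizer $K$, with margin $\gamma$, the least value of $\max(\dim\X,\dim\Y)$ is $n^{\Theta(\sqrt n)}$ as $p\to\infty$. The implied constants depend only on $\gamma$.
\end{theorem}

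The proof is in Appendix~\ref{pf:approx}. It passes from exact to approximate degree by a theorem of \citet{abkrt}. \citet{gips} likewise derive robust bounds from a degree bound, for the problem of consistently finding a one in a dense string. Here the degree bound comes from Lemma~\ref{lem:separate}, and the choice may depend on the whole permutation.

\section{Width of Relaxed Equivariant Multilayer Perceptrons}

We now turn from layers to networks. A \emph{relaxed E-MLP} on the orbit $Gx$ is a composition $\phi=\phi_L\circ\dots\circ\phi_1$ of maps $\phi_\ell:\X_{\ell-1}\to\X_\ell$ between representations. Each $\phi_\ell$ is either an arbitrary equivariant function, or a linear map that is relaxed equivariant at the vectors it receives. Biases are handled by an invariant constant coordinate. The \emph{width} is $\max_\ell\dim\X_\ell$. This class contains the networks of \citet{kr}, and ordinary E-MLPs \citep{finzi}.

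\begin{proposition}\label{th:depth}
Suppose that a relaxed E-MLP $\phi$ is injective on $Gx$ and that $\phi(x)$ is not fixed by $G_x$. Then its width is at least $w(G,G_x)$.
\end{proposition}

Some hypothesis such as injectivity is needed, since a network can discard its input and emit an arbitrary constant. The following task forces it.

Let $\Gamma_{n,p}$ be the disjoint union of the directed cycle $1\to2\to\dots\to p\to1$ and the directed path $p+1\to\dots\to n$. We encode it by its adjacency matrix $A$, and use the diagonal for node labels: $A_{ii}=1$ on the cycle and $A_{ii}=0$ on the path. The \emph{cycle-cutting task} is the following. Given any relabelling $gA$, set one arc of the cycle to zero and copy all other entries.

\begin{theorem}\label{th:mlp}
Let $p\ge5$ be prime and $n\ge2p-1$.
\begin{enumerate}
\item Every relaxed E-MLP that solves the cycle-cutting task has width at least $\binom np/p^2$, whatever its depth. If $n=2p-1$ or $n\ge2p^3$, its width is at least $\frac{n-2p+2}{n-p+2}\binom np$.
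\item A relaxed E-MLP with two ReLU layers and width $\binom np+n^2$ solves the task.
\item An ordinary E-MLP with three ReLU layers and width $O(n^2)$ solves the task, if it receives any permutation $\xi$ of $(1,\dots,n)$ as an extra node feature.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{pf:mlp}. With $\xi$ uniformly random, the third network is a form of noise injection, and for $n=2p-1$ it is exponentially narrower than any relaxed E-MLP. With $\xi=(1,\dots,n)$, it computes the same function on the orbit as the second network, and this function is relaxed equivariant. The exponential cost therefore comes from imposing relaxed equivariance on each layer.

\section{Applications}

We record what these bounds mean in several settings where symmetry breaking is used.

\paragraph{Graph representation learning}
Take an undirected cycle of prime length $p\ge5$ together with $n-p\ge p-1$ isolated nodes. Suppose that an equivariant encoder and an \emph{unconstrained} linear readout return the one-hot vector of a cycle node, on every relabelling. Any permutation that fixes the encoding must keep the selected node on the cycle. The readout is thus relaxed equivariant, with $p$ equivalent outputs. By Theorem~\ref{th:sn}, the encoder needs at least $\binom np/p^2$ features, and tensor features must have order at least $p-1$.

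\paragraph{Combinatorial optimization}
Cutting the cycle of $\Gamma_{n,p}$ amounts to finding a maximum acyclic subgraph. This instance has only $p$ optimal solutions. A small number of equivalent optima therefore does not imply that a narrow relaxed E-MLP can select one.

\paragraph{Canonicalization}
A canonicalization of $\Gamma_{n,p}$ maps $gA$ to the permutation matrix of an element of $gG_A$. Such a map is injective on the orbit and breaks its symmetry. By Proposition~\ref{th:depth}, a relaxed E-MLP that canonicalizes directed graphs needs width $2^{n-o(n)}$, even if it handles only one isomorphism class.

\paragraph{Planar rotations}
Choosing a direction on an unoriented line breaks a half-turn symmetry. Both the line and the direction can be encoded in two dimensions. With $2^k$ rotations, Proposition~\ref{th:cyclic} shows that a linear layer making this choice needs $2^{k-1}$ features.

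\section{Conclusion}

We have determined, up to polynomial factors, the width that relaxed equivariant layers need to break a permutation symmetry of prime order at least five. It is exponential in the worst case and is not reduced by depth on tasks that retain the input. Several questions remain. First, our general lower bounds assume that the number of equivalent outputs is a prime power, and a formula for $w(S_n,K)$ for all $K$ is open. Second, Theorem~\ref{th:approx} concerns one layer and worst-case error, and we have not treated deep networks of approximate layers. Third, our constructions enforce relaxed equivariance on an orbit, and enforcing it on a whole fixed subspace can cost more (see the end of Appendix~\ref{pf:cyclic}). Finally, the network bound does not cover skip connections around a symmetry-breaking layer. These can supply the feature $\xi$ of Theorem~\ref{th:mlp}, so they are one way to avoid the cost.

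\appendix

\section{Background}\label{app:background}

\paragraph{Group actions}
The identity of $G$ is $e$, and standard basis vectors are written $\e_i$. The group acts on $\Hom(\X,\Y)$ by $B\mapsto hBh^{-1}$, and on functions on $G$ by $(hf)(g)=f(h^{-1}g)$. These actions extend linearly to the group algebra. For $z=\sum_hz_hh$, we put $\varepsilon(z)=\sum_hz_h$. The mean of $zf$ is $\varepsilon(z)$ times the mean of $f$. A \emph{constituent} of a representation is an irreducible subrepresentation, up to isomorphism.

\paragraph{Blocks}
Let $\Z_{(p)}$ be the ring of rationals with denominator prime to $p$. Fix a maximal ideal containing $p$ in the ring of algebraic integers. An irreducible character $\chi$ is in the principal $p$-block if $|C|\chi(c)/\chi(e)\equiv|C|$ modulo this ideal, for every conjugacy class $C$ and $c\in C$. The central idempotent $b_0$ that projects onto the constituents in this block lies in $\Z_{(p)}[G]$, and $\varepsilon(b_0)=1$ \citep[Chapter~3]{navarro}. Its coefficients are $p$-integral by Osima's theorem, and rational because the principal block is stable under Galois conjugation. Only Theorem~\ref{th:block} uses $b_0$. We also use the fact that, for a $p$-group $P$, the kernel of $\varepsilon$ in $\mathbb F_p[P]$ is a nilpotent ideal.

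\paragraph{Symmetric groups}
The irreducible representations $S^\lambda$ of $S_n$ are indexed by partitions $\lambda\vdash n$ and are defined over $\Q$. The trivial one is $S^{(n)}$. We write $\lambda'$ for the transposed partition and set
\[
\delta(\lambda)=\min(n-\lambda_1,\ n-\lambda_1').
\]
This is the smaller of the numbers of boxes outside the first row and outside the first column. It cannot decrease when boxes are added. Besides the hook length formula, we use the following facts \citep{jk,jucys}.
\begin{itemize}
\item[(S1)] The restriction of $S^\nu$ to $S_{n-1}$ is the sum of the $S^\lambda$ obtained by removing one box from $\nu$.
\item[(S2)] $S^\lambda$ has a non-zero vector fixed by the Young subgroup $S_\kappa$ if and only if $\lambda\trianglerighteq\kappa$. This means that $\lambda_1+\dots+\lambda_i\ge\kappa_1+\dots+\kappa_i$ for all $i$.
\item[(S3)] $S^\lambda$ occurs in $(\R^n)^{\otimes k}$ if and only if $n-\lambda_1\le k$. Also, $S^{\lambda'}\cong S^\lambda\otimes\mathrm{sgn}$.
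\item[(S4)] The sum $Z_j$ of all permutations with $j$ cycles acts on $S^\lambda$ as an integer $\omega_j(\lambda)$, where
\[
\sum_j\omega_j(\lambda)T^j=\prod_{(a,b)\in\lambda}(T+b-a).
\]
The number $b-a$ is the \emph{content} of the box in row $a$ and column $b$.
\item[(S5)] The restriction of $S^{(2j+2,2j+2)}$ to $S_{4j}\times S_4$ contains $S^{(2j,2j)}\otimes S^{(2,2)}$. This is the Littlewood--Richardson rule for a skew shape that is a $2\times2$ square.
\end{itemize}

\paragraph{Boolean functions}
The degree of a real function on $\{0,1\}^q$ is that of its multilinear polynomial. Only Theorem~\ref{th:approx} uses the next two results.
\begin{itemize}
\item[(B1)] Let $F:\{0,1\}^q\to\{0,1\}$. Suppose that a polynomial of degree $D$ takes values in $[0,1/3]$ on $F^{-1}(0)$ and in $[2/3,1]$ on $F^{-1}(1)$. Then $\deg F\le CD^2$ for an absolute constant $C$ \citep{abkrt}.
\item[(B2)] The position of the minimum in a table of $n$ distinct numbers can be found with $O(\sqrt n)$ quantum queries, with any fixed positive error probability \citep{durr}. If a quantum algorithm makes $D$ queries to a bit string, the probability of each output is a polynomial of degree at most $2D$ in the bits \citep{beals}.
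\end{itemize}

\section{Proofs}

\subsection{Theorem \ref{th:block}}\label{pf:block}

Put $K=G_x$ and $y=Wx$. Let $P\le K$ be a $p$-subgroup that is transitive on $Ky$. A Sylow $p$-subgroup has this property, because its index in $K$ is coprime to the index $m$ of the stabilizer of $y$. Let $\bar y$ be the mean of the points of $Ky$. It is fixed by $K$, so $y\ne\bar y$. Define
\[
a:G\to\Y,\qquad a(g)=g^{-1}Wgx-\bar y,
\]
and let $M$ be the span of the translates $ha$, for $h\in G$.

\begin{lemma}\label{lem:module}
The representation $M$ has the following properties.
\begin{enumerate}
\item Every constituent of $M$ occurs in $\Hom(\X,\Y)$, and $\dim M\le(m-1)\dim\X$.
\item Let $P\le H\le G$, and let $z\in\Z_{(p)}[H]$ with $\varepsilon(z)\not\equiv0\pmod p$. Then $za$ is not $H$-invariant.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:relaxed}, for each $g$ there is a $k_g\in P$ such that
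\begin{equation}\label{eq:values}
a(g)=k_g(y-\bar y).
\end{equation}
For $k\in P$ we have $a(gk)=k^{-1}a(g)$. Transitivity gives $\sum_{k\in P}k(y-\bar y)=0$. Hence $a$ sums to zero on each left coset of $P$, and so on every subgroup that contains $P$.

(1) Define the equivariant linear map $\Phi$ on $\Hom(\X,\Y)$ by $\Phi(B)(g)=g^{-1}Bgx$. The average $\bar W=|G|^{-1}\sum_gg^{-1}Wg$ commutes with $G$. Since $a$ has mean zero, $\bar Wx=\bar y$. Therefore $a=\Phi(W-\bar W)$, and $M$ lies in the image of $\Phi$. This proves the first claim.

All functions in $M$ take values in $E=\operatorname{span}(Ky-\bar y)$, which has dimension at most $m-1$. A generic linear map $\Lambda:\Y\to\R^{m-1}$ is injective on each of the finitely many subspaces $gE$. The linear map that sends $b\in M$ to the function $g\mapsto\Lambda g\,b(g)$ is then injective. For $b=\Phi(B)$, this function is $g\mapsto(\Lambda B)gx$. Such functions lie in a linear image of $\Hom(\X,\R^{m-1})$, so $\dim M\le(m-1)\dim\X$.

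(2) Suppose that $za$ is $H$-invariant. It is then constant on $H$. Its mean on $H$ is $\varepsilon(z)$ times that of $a$, which is zero. By \eqref{eq:values},
\[
0=(za)(e)=\sum_{h\in H}z_h\,a(h^{-1})=\beta(y-\bar y),
\qquad\text{where }\beta=\sum_{h\in H}z_hk_{h^{-1}}\in\Z_{(p)}[P].
\]
We have $\varepsilon(\beta)=\varepsilon(z)$. Modulo $p$, multiplication by $\beta$ on the group algebra of $P$ is thus a non-zero scalar plus a nilpotent map. Its determinant is non-zero, so $\beta$ is invertible in $\Q[P]$. This gives $y=\bar y$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:block}]
Apply the second part of the lemma with $H=G$ and $z=b_0$. Since $b_0a$ is not invariant, the complexification of $M$ has a non-trivial constituent $V$ in the principal block. The first part gives the remaining assertions.
\end{proof}

\subsection{Theorem \ref{th:sn}}\label{pf:sn}

We use Lemmas \ref{lem:separate} and \ref{lem:dimension}, which are proved independently in Appendix~\ref{app:sn}.

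\begin{proof}
The number $n-r$ of points moved by $P$ is a positive multiple of $p$. Add $d-1$ fixed points to them. This gives a set of $N\ge p$ points, and $N$ has remainder $d-1$ modulo $p$. Let $H\cong S_N$ be the group of permutations of this set, so that $P\le H$.

Take $z\in\Z[H]$ from Lemma~\ref{lem:separate}. If the restriction of $M$ to $H$ had no admissible constituent, then $z$ would map $M$ into its $H$-invariant part. This contradicts Lemma~\ref{lem:module}. By (S1), we conclude that
\begin{equation}\label{eq:constituent}
M\text{ has a constituent }S^\nu\text{ such that }\nu\text{ contains an admissible }\lambda\vdash N.
\end{equation}
Then $\delta(\nu)\ge\delta(\lambda)\ge d$. Lemmas \ref{lem:module} and \ref{lem:dimension} give
\[
(m-1)\dim\X\ \ge\ \dim S^\nu\ \ge\ \frac1{d+1}\binom nd .
\]
Finally, $S^\nu$ occurs in $\Hom(\X,\Y)\cong\X\otimes\Y$. For tensor features, (S3) gives $k_\X+k_\Y\ge n-\nu_1\ge d$.
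\end{proof}

\subsection{Proposition \ref{th:cyclic}}\label{pf:cyclic}

\begin{proof}
Let $G=\langle c\rangle$ have order $2h$, so that $K=\{e,c^h\}$. The lookup table gives $w(G,K)\le h$. Conversely, let $W$ break the symmetry of $x$, where $G_x=K$, and put $y=Wx$. There are $j_t\in\{0,1\}$ such that $Wc^tx=c^{t+hj_t}y$ for $0\le t<h$.

We work over $\mathbb C$. Since $c^hy\ne y$, the vector $y$ has a non-zero component $y_\zeta$ in an eigenspace of $c$ whose eigenvalue satisfies $\zeta^h=-1$. For each $\eta$ with $\eta^h=1$, put $x_\eta=\sum_{t<h}\eta^tc^tx$. The component of $Wx_\eta$ in that eigenspace is
\[
\Big(\sum_{t=0}^{h-1}(-1)^{j_t}(\eta\zeta)^t\Big)y_\zeta .
\]
Now $\eta\zeta$ is a root of $T^h+1$, which is irreducible over $\Q$ because $h$ is a power of two. The sum is therefore non-zero, and so is $x_\eta$. Since $cx_\eta=\eta^{-1}x_\eta$, these $h$ vectors are linearly independent. Hence $\dim\X\ge h$.
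\end{proof}

In this example the coset constraints of \citet{kr}, which are imposed on the whole $K$-fixed subspace, allow no symmetry breaking at any width. That subspace is $G$-invariant. The constraint for the coset $cK$ makes $W$ commute on it with $c$ or with $c^{h+1}$, and each of these generates $G$.

\subsection{Theorem \ref{th:width} and Corollary \ref{th:worst}}\label{pf:width}

\begin{proof}[Proof of the lower bounds]
Since $K$ has prime order, a symmetry-breaking layer has $m=p$. Theorem~\ref{th:sn} with $P=K$ gives the first bound, because $(d+1)(p-1)<p^2$.

Let $K$ be generated by a $p$-cycle, with $n\ge2p-1$. Then $N=2p-1$ in \eqref{eq:constituent}, so Lemma~\ref{lem:separate} shows that $\nu$ contains $(p-1,p-1,1)$. If $\nu=(n-p,p-1,1)$, which is forced when $n=2p-1$, the hook length formula gives
\[
\dim S^\nu=(p-1)\,\frac{n-2p+2}{n-p+2}\binom np .
\]
Otherwise $n-\nu_1\ge p+1$ and $n-\nu'_1\ge2p-4\ge p+1$. For $n\ge2p^3$, Lemma~\ref{lem:dimension} then gives
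\[
\dim S^\nu\ \ge\ \frac1{p+2}\binom n{p+1}=\frac{n-p}{(p+1)(p+2)}\binom np\ \ge\ (p-1)\binom np .
\]
In both cases the claim follows from $\dim S^\nu\le(p-1)\dim\X$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
Let $O\subseteq[n]$ be an orbit of $K$ of size $p$. Let $Q\in\R^{n\times n}$ be constant on each $K$-orbit of ordered pairs, with different values on different orbits. We check that its stabilizer is $K$. Suppose that $g$ fixes $Q$, and take $i\in O$. After multiplying $g$ by an element of $K$, we may assume that $g(i)=i$. For each $j$ there is a $k\in K$ with $(i,g(j))=(k(i),k(j))$. As $K$ acts freely on $O$, we get $k=e$ and $g(j)=j$.

Both constructions take $\Y=\R^n$ and $\X=\R^{n\times n}\oplus\X'$. The input is $x=(Q,x')$ with $x'$ fixed by $K$, so that $G_x=K$. The layer vanishes on the first summand. It suffices to arrange that, for every $g$, we have $Wgx=\e_j$ for some $j\in gO$.

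For the first construction, let $\X'$ have a basis indexed by the subsets $S\subseteq[n]$ of size $p$. Put $x'=\e_O$ and $W\e_S=\e_{\min S}$. This has width $\binom np+n^2$, which proves both upper bounds when $d=p$.

For the second construction, suppose that $d=r+1$. Let $R$ be the set of fixed points, and choose a $K$-equivariant map $\pi:[n]\setminus R\to O$. Let $\X'$ have a basis indexed by the triples $(S,i,j)$ with $|S|=r$ and $i,j\notin S$. Put
\[
x'=\sum_{i\notin R}\e_{(R,i,\pi(i))},
\qquad
W\e_{(S,i,j)}=\begin{cases}\e_j&\text{if }i=\min([n]\setminus S),\\0&\text{otherwise.}\end{cases}
\]
Exactly one term of $gx'$ has a non-zero image, and this image is $\e_j$ with $j\in gO$. The width is
\[
n^2+(n-r)^2\binom nr=n^2+(r+1)(n-r)\binom nd\ \le\ n^2\binom nd ,
\]
since $(r+1)(n-r)\le(n+1)^2/4$ and $\binom nd\ge n\ge5$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{th:worst}]
The first construction works for any directed graph with a non-trivial automorphism group. Take $Q$ to be its adjacency matrix and $O$ any orbit with more than one node. This gives width at most $2^n+n^2$.

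For the lower bound, let $p$ be the largest prime with $2p-1\le n$. The automorphism group of $\Gamma_{n,p}$ is generated by a $p$-cycle. By the prime number theorem $p=(1/2-o(1))n$, so $\binom np/p^2=2^{n-o(n)}$.
\end{proof}

\subsection{Theorem \ref{th:approx}}\label{pf:approx}

\begin{proof}[Proof of the lower bound]
Assume \eqref{eq:approx}. Put $f(g)=1$ if $\|Wgx-gy\|\le\gamma/3$, and $f(g)=0$ otherwise. The $p$ points $gky$, for $k\in K$, are at mutual distance at least $\sqrt{2\gamma}>2\gamma/3$. Hence $f$ equals one at exactly one element of each left coset of $K$, and its mean is $1/p$. The function $u(g)=\langle Wgx,gy\rangle$ satisfies
\begin{equation}\label{eq:intervals}
u(g)\in[1-\tfrac\gamma3,\ 1+\tfrac\gamma3]\ \text{ if }f(g)=1,
\qquad
u(g)\in[-1-\tfrac\gamma3,\ 1-\tfrac{2\gamma}3]\ \text{ if }f(g)=0.
\end{equation}

First, we show that the span of the translates of $f$ contains $S^\kappa$, where $\kappa=(p-1,p-1,1)$. Suppose not, and take $z$ from Lemma~\ref{lem:separate} with $N=n$. Then $zf$ is constant. It has integer values and mean $\varepsilon(z)/p\notin\Z$, which is impossible.

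Second, we find a cube on which $f$ has full degree. Put $q=(p-1)/2$. By (S1) and (S5), the restriction of $S^\kappa$ to $(S_4)^q$ contains the tensor product of $q$ copies of $S^{(2,2)}$. A $3$-cycle acts non-trivially on $S^{(2,2)}$. So there are disjoint $3$-cycles $c_1,\dots,c_q$ such that $\prod_i(1-c_i)$ is non-zero on $S^\kappa$, and hence on some translate of $f$. After conjugating the $c_i$, we may assume that $\prod_i(1-c_i)f$ is non-zero at some $g\in S_n$. For $\eta\in\{0,1\}^q$, define
\[
F(\eta)=f(c_1^{-\eta_1}\cdots c_q^{-\eta_q}g),
\qquad
U(\eta)=u(c_1^{-\eta_1}\cdots c_q^{-\eta_q}g).
\]
The coefficient of $\prod_{i\in I}\eta_i$ in $F$ is $\big(\prod_{i\in I}(c_i-1)f\big)(g)$, and likewise for $U$. Thus $\deg F=q$.

Third, we bound $t=\deg U$. By the Weierstrass theorem, a univariate polynomial depending only on $\gamma$ maps the two intervals in \eqref{eq:intervals} into $[2/3,1]$ and $[0,1/3]$ respectively. Composing it with $U$ and applying (B1) gives $t\ge\alpha\sqrt n$, where $\alpha>0$ depends only on $\gamma$.

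Finally, we convert degree into dimension. There is a set $I$ of size $t$ such that $\Delta=\prod_{i\in I}(1-c_i)$ does not annihilate $u$. The function $u$ is the image of $W$ under the equivariant map $B\mapsto(g\mapsto\langle Bgx,gy\rangle)$. So $\Delta$ is non-zero on some constituent $S^\nu$ of $\Hom(\X,\Y)$. As the $c_i$ are even permutations, $\Delta$ is also non-zero on $S^{\nu'}$. On the other hand, $\Delta$ annihilates $(\R^n)^{\otimes(t-1)}$, because each basis tensor is fixed by one of the $t$ disjoint cycles. By (S3), $\delta(\nu)\ge t$. With $t_0=\lceil\alpha\sqrt n\rceil$, Lemma~\ref{lem:dimension} gives
\[
\dim\X\cdot\dim\Y\ \ge\ \frac1{t_0+1}\binom n{t_0}=n^{\Omega(\sqrt n)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound]
Apply (B2), with error probability $\gamma/6$, to the table with entries $i+n(1-v_i)$, where $v\in\{0,1\}^n$. The output probabilities form a vector $\psi(v)\in\R^n$ of multilinear polynomials of degree at most $D=O(\sqrt n)$. If $v$ is the indicator of a non-empty set $S$, then $\|\psi(v)-\e_{\min S}\|\le\gamma/3$.

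We may assume that $K$ is the stabilizer of the matrix $A$ of $\Gamma_{n,p}$. Let $x$ consist of $A$ and of all multilinear monomials of degree at most $D$ in $v=\operatorname{diag}A$. These features lie in a permutation representation of dimension at most $n^2+(n+1)^D$, and $\psi$ is linear in them. Condition \eqref{eq:approx} holds with $y=\e_1$.
\end{proof}

\subsection{Proposition \ref{th:depth} and Theorem \ref{th:mlp}}\label{pf:mlp}

\begin{proof}[Proof of Proposition \ref{th:depth}]
Put $h_\ell=\phi_\ell\circ\dots\circ\phi_1$, with $h_0$ the identity. Let $\ell$ be the first index for which $h_\ell(gx)=gh_\ell(x)$ fails for some $g$. It exists because $\phi(x)$ is not fixed by $G_x$.

Put $u=h_{\ell-1}(x)$. On $Gx$, the map $h_{\ell-1}$ is equivariant, and it is injective because $\phi$ is. Therefore $G_u=G_x$. The map $\phi_\ell$ is not equivariant on $Gu$, so it is linear and relaxed equivariant at $u$. If $\phi_\ell(u)$ were fixed by $G_u$, then \eqref{eq:relaxed} would make $\phi_\ell$ equivariant on $Gu$. Thus $\phi_\ell$ breaks the symmetry of $u$, and $\dim\X_{\ell-1}\ge w(G,G_x)$.
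\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mlp}]
(1) The stabilizer $K$ of $A$ is generated by the cycle $(1\,2\cdots p)$. A correct output for $A$ is not fixed by $K$. A correct output also determines its input, which is recovered by closing the path formed by the nodes labelled one. Proposition~\ref{th:depth} and Theorem~\ref{th:width} give the bounds.

(2) Write $B$ for the input, and put $v=\operatorname{diag}B$. Let $R_i$ be the matrix with ones in the off-diagonal entries of row $i$ and zeros elsewhere. The first layer is equivariant. It copies $B$ and computes
\[
\theta_S=\relu\Big(\sum_{i\in S}v_i-(p-1)\Big)
\]
for each set $S$ of $p$ nodes. This equals one if $S$ is the node set of the cycle, and zero otherwise. The second layer applies the linear map
\[
(B,\theta)\mapsto B-\sum_S\theta_SR_{\min S}
\]
and then $\relu$. This deletes the arc that leaves the smallest node of the cycle.

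To check relaxed equivariance, let $B=gA$ and choose $k\in K$ with $gk(1)=\min g[p]$. The linear map returns $gk(A-R_1)$, as \eqref{eq:relaxed} requires. Condition \eqref{eq:relaxed} at one point implies it at every point of the orbit: if $Whx=hk_1y$ and $Wghx=ghk_2y$, then $Wghx=g(hk_2k_1^{-1}h^{-1})Whx$.

(3) Two equivariant layers of width $O(n^2)$ copy $B$ and compute
\[
\theta_i=\relu\Big(v_i-\sum_j\relu\big(\xi_i-\xi_j-n(1-v_j)\big)\Big).
\]
The $j$-th summand is at least one if $j$ is on the cycle and $\xi_j<\xi_i$, and is zero otherwise. So $\theta$ is the one-hot vector of the cycle node with the smallest value of $\xi$. The third layer returns $\relu(B-\sum_i\theta_iR_i)$.
\end{proof}

\section{Properties of Representations of Symmetric Groups}\label{app:sn}

\subsection{Separation from the trivial representation}

Let $p\ge5$ be prime and $N\ge p$, and let $s\in\{0,\dots,p-1\}$ be the remainder of $N$ modulo $p$. Let $\kappa\vdash N$ have all parts equal to $p-1$, except possibly a smaller last part. We call $\lambda\vdash N$ \emph{admissible} if $N-\lambda_1\ge s+1$ and $\lambda\trianglerighteq\kappa$. The next proof uses the standard description of blocks of $S_N$ by contents modulo $p$, in its easy direction.

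\begin{lemma}\label{lem:separate}
There is a $z\in\Z[S_N]$ with $p\nmid\varepsilon(z)$ that annihilates $S^\lambda$ whenever $\lambda$ is neither $(N)$ nor admissible. Every admissible $\lambda$ has $\delta(\lambda)\ge s+1$. If $N=2p-1$, the only admissible partition is $(p-1,p-1,1)$.
\end{lemma}

\begin{proof}
Suppose that $t=N-\lambda_1$ satisfies $1\le t\le s$. The boxes of $(N)$ outside $\lambda$ have contents $N-t,\dots,N-1$. Their residues modulo $p$ are $s-t,\dots,s-1$, which lie between $0$ and $p-2$. The boxes of $\lambda$ outside $(N)$ include $(2,1)$, which has content $-1$. The residue $-1$ thus occurs more often in $\lambda$ than in $(N)$, and the two polynomials in (S4) differ modulo $p$. Choose $j(\lambda)$ such that $\omega_{j(\lambda)}(\lambda)\not\equiv\omega_{j(\lambda)}((N))\pmod p$, and put
\[
z=\Big(\sum_{h\in S_\kappa}h\Big)\prod_{\lambda:\ 1\le N-\lambda_1\le s}\big(Z_{j(\lambda)}-\omega_{j(\lambda)}(\lambda)\big).
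\]
The order of $S_\kappa$ is prime to $p$, and $\varepsilon(Z_j)=\omega_j((N))$. Hence $p\nmid\varepsilon(z)$. By (S4), the product annihilates $S^\lambda$ when $1\le N-\lambda_1\le s$. By (S2), the first factor annihilates $S^\lambda$ unless $\lambda\trianglerighteq\kappa$. This proves the first claim.

If $\lambda\trianglerighteq\kappa$, then $\lambda$ has at most as many rows as $\kappa$, and so at most $\lceil N/4\rceil$. Since $N\ge p+s$ and $3p\ge s+4$,
\[
N-\lambda'_1\ \ge\ \lfloor3(p+s)/4\rfloor\ \ge\ s+1 .
\]
This proves the second claim.

If $N=2p-1$, then $s=p-1$ and $\kappa=(p-1,p-1,1)$. An admissible $\lambda$ has $\lambda_1\le p-1$ and $\lambda_1+\lambda_2\ge2p-2$, so it equals $\kappa$.
\end{proof}

\subsection{A dimension bound}

Estimates of the following kind go back to \citet{rasala}. We need one that is uniform in $n$ and $d$, and include a proof.

\begin{lemma}\label{lem:dimension}
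If $\nu\vdash n$ and $0\le d\le\delta(\nu)$, then
\[
\dim S^\nu\ \ge\ \frac1{d+1}\binom nd=\frac1{n+1}\binom{n+1}{d+1}.
\]
\end{lemma}

\begin{proof}
We use induction on $n$. The case $d=0$ is clear. Let $d\ge1$, so that $\nu$ has at least two rows and two columns.

Suppose first that $\nu$ is a rectangle. The hook length $1$ occurs, and every integer strictly between $1$ and the largest hook length occurs at least twice. The $i$-th smallest hook length is therefore at most $\lfloor i/2\rfloor+1$. By the hook length formula,
\[
\dim S^\nu\ \ge\ \frac{n!}{\lceil n/2\rceil!\,(\lfloor n/2\rfloor+1)!}=\frac1{n+1}\binom{n+1}{\lceil n/2\rceil}.
\]
This binomial coefficient is the largest in its row, so the claim follows.

Otherwise $\nu$ has at least two removable boxes. Removing one lowers $\delta$ by at most one. If some removal leaves $\delta\ge d$, then (S1) and induction give
\[
\dim S^\nu\ \ge\ \frac1n\binom n{d+1}+\frac1n\binom nd=\frac1n\binom{n+1}{d+1}.
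\]
If no removal does, then $\delta(\nu)=d$. After transposing if necessary, $\nu_1=n-d\ge\nu'_1$. If $\nu_1$ exceeded both $\nu_2$ and $\nu'_1$, removing the last box of the first row would preserve $\delta$. So $\nu_1=\nu_2$ or $\nu_1=\nu'_1$, and either case gives $n\ge2\nu_1-1$. Thus $2d+1\ge n$, and $\binom nd\ge\binom n{d+1}$. Induction now gives
\[
\dim S^\nu\ \ge\ \frac2n\binom nd\ \ge\ \frac1n\binom{n+1}{d+1}.\qedhere
\]
\end{proof}

\end{document}
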